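\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\circled}[1]{\textcircled{\scriptsize #1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\Ot}{\tilde{O}}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\qry}{qry}
\DeclareMathOperator{\site}{site}
\DeclareMathOperator{\rank}{rank}

\title{Learning by Elimination: Deep Transformers Learn\\
Multi-Hop Reasoning without a Curriculum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that deep softmax Transformers can learn multi-hop reasoning from final
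answers alone, in a time whose leading order does not depend on the number of
hops. Without easier examples or supervised intermediate steps, the cost of
training is widely expected to be exponential in the number of hops. We study a
class of path queries that includes $k$-hop induction and permutation
composition, and we train all key--query and output matrices of an attention-only
model together. If the context of $N$ facts has no short cycles, gradient flow
from a scaled identity learns any fixed query with $K\ge3$ lookups abruptly, at
time $(c+o(1))N^2\log N$, where $c$ is explicit and independent of the query. The
mechanism is elimination: the model first learns that nearby symbols are
\emph{not} the answer, and this builds the heads that the answer requires. We
also prove that the signal is needed. If short cycles are allowed in permutation
composition, or if an $O(1/N)$ fraction of the labels is changed to cancel the
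signal, the same model needs time $\Omega(N^K)$.
\end{abstract}

\section{Introduction}

Transformers can represent circuits that follow long chains of facts in their
context \citep{sanford}, but much less is known about whether training finds
them. A circuit of $K$ lookups appears useless until all $K$ are in place. If
each untrained head gives weight about $1/N$ to the right fact, the answer
contributes a gradient of order $N^{-K}$. Musat et al.~\citep{imir} recently
showed that training on inductive tasks preserves a low-dimensional subspace of
the weights, the \textbf{Invariant Manifold of Inductive Reasoning (IMIR)}. Their
theorem leaves open which circuit training reaches on this manifold, and when.

Three questions are central. \circled{1}~\textbf{Joint training} of many layers
is poorly understood. Analyses of induction heads typically train two layers in
stages \citep{bietti,nichani} or keep three scalar parameters \citep{emergence},
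and the guarantee of Wang et al.~\citep{wang} for deep models learns one layer
per large gradient step. \circled{2}~\textbf{A curriculum} is believed to be
necessary. Experiments on multi-hop retrieval fail without one \citep{stacked},
there are lower bounds for related tasks \citep{wang,globality}, and positive
results use easier examples or supervised reasoning steps
\citep{wang,yang,huangcot,internalize,ma}. Musat et al.~\citep{imir} list this
need among the known limitations of Transformers and ask whether another
architecture could avoid it. \circled{3}~\textbf{Emergence times} are known for
shallow circuits, such as $\Theta(N^2)$ for a three-parameter induction head
\citep{emergence}, but we know of no sharp law for deep ones.

Our main contribution is to identify and prove a mechanism that we call
\textbf{learning by elimination}. When the entities along a chain are distinct,
the symbols one lookup away from the query are never the answer. Ruling them out
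lowers the loss by only $O(1/N)$. However, it requires a lookup, and every layer
can supply one. All layers therefore strengthen all lookups together, until the
gradient from the answer is large enough to select the right lookup in each layer.

In Section~\ref{sec:theory}, we follow this process to small loss, in a model of
arbitrary fixed depth with no IMIR coordinate frozen (addressing~\circled{1}), for
every task in the class of Section~\ref{sec:tasks}. Only the final answer is
supervised (addressing~\circled{2}), and we determine the emergence time with its
leading constant (addressing~\circled{3}). To our knowledge, this is the first
such guarantee for a deep softmax Transformer with untied layers. In
Section~\ref{sec:signal}, we show that removing the elimination signal raises the
training time from $N^2\log N$ to at least order $N^K$.

The principle that low-order statistics can lead gradient descent to a high-order
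target is familiar from staircase functions \citep{leap}. Here the low-order
statistic is the absence of a coincidence, and it says nothing about which query
is being asked.

\section{A Class of Multi-Hop Tasks}
\label{sec:tasks}

\subsection{The Path-Query Task Class}

As in the block-list tasks of \citep{imir}, a context is a list of tuples of
symbols. Let $\pi_1,\dots,\pi_m$ be permutations of the vocabulary $[N]$, and let
$\pi_0$ be the identity. The context consists of the $N$ \textbf{blocks}
\[
  [\,\pi_0(b)\;\;\pi_1(b)\;\cdots\;\pi_m(b)\,],\qquad b\in[N].
\]
We say that $\pi_i(b)$ has \textbf{role} $i$ in block $b$. Let $\F$ be the free
group on $g_1,\dots,g_m$, put $g_0=1$, and let $\F$ act on $[N]$ by
$g_ib=\pi_i(b)$. A \textbf{lookup} is an element $d=g_j^{-1}g_i$ with $i\ne j$. It
takes the symbol with role $i$ in the current block and moves to the block where
that symbol has role $j$. We write $\qry(d)=i$ and $\key(d)=j$, and we denote the
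set of the $m(m+1)$ lookups by $\mathcal D$.

A \textbf{path query} with $K$ lookups is an element
\[
  g^\star=g_{i^\star}d_1d_2\cdots d_K,\qquad d_\ell\in\mathcal D,\quad
  i^\star\ne\key(d_1),\quad \qry(d_\ell)\ne\key(d_{\ell+1}).
\]
The last two conditions say that no step undoes the previous one. Given a context
and a query block $x$, the model must predict $y=g^\star x$. The context changes
between examples, while $g^\star$ is fixed and must be learned.

\paragraph{$k$-hop induction \citep{sanford,stacked,allenzhu}.}
With $m=1$ and $g^\star=g_1^{K+1}$, the context lists the pairs $[b\;\pi_1(b)]$
and the answer is $k=K+1$ hops away from $x$.

\paragraph{Permutation composition \citep{wang}.}
With $m=K+1$ and $g^\star=g_{K+1}\cdots g_1$, each hop uses a different relation.
This is the composition task of \citep{wang} without its hidden permutations.

\subsection{Clean Contexts and Data Symmetries}

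Let $L$ be the depth of the model, and let $\mathcal B\subset\F$ be the set of
reduced words of length at most $3^L$. A context is \textbf{clean} if no
nontrivial reduced word of length at most $2\cdot3^L$ fixes a symbol. The symbols
$gx$ with $g\in\mathcal B$ are then distinct. For $m=1$, a single long cycle is
clean. In the graph defined by independent uniform permutations, the numbers of
cycles of each bounded length converge to independent Poisson variables
\citep{dumitriu}. A uniform context is therefore clean with a probability that
tends to a positive constant.

A permutation $\psi$ of $[N]$ \textbf{relabels} an example by
$\pi_i\mapsto\psi\pi_i\psi^{-1}$, $x\mapsto\psi(x)$ and $y\mapsto\psi(y)$. We call
a data distribution \textbf{symmetric} if it is invariant under a 2-transitive
group of relabelings. The uniform distributions on all examples and on clean
examples are both symmetric.

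\section{Learning Dynamics of Deep Reasoning Circuits}
\label{sec:theory}

\subsection{Transformer Architecture}

We use an attention-only Transformer with one head per layer, merged key--query
matrices, and fixed value maps that write to orthogonal subspaces, as in
\citep{imir}. Equivalently, each layer appends its output to the residual stream
\citep{friedman,nichani}. As in \citep{wang}, each block is one token and attention
is unmasked. We use no position embeddings. Starting from the one-hot embeddings
$H^{(0)}_b=(e_{\pi_0(b)},\dots,e_{\pi_m(b)})$, layer $\ell\in[L]$ computes
\[
  \mathbf A^{(\ell)}_{bb'}=\operatorname{softmax}_{b'}
  \big(H_b^{(\ell-1)\top}W^{(\ell)}H_{b'}^{(\ell-1)}\big),\qquad
  H^{(\ell)}_b=\Big(H_b^{(\ell-1)},\;\sum_{b'}\mathbf A^{(\ell)}_{bb'}H^{(\ell-1)}_{b'}\Big).
\]
The output logits are $\bar WH_x^{(L)}\in\mathbb R^N$, and $\loss$ is the expected
cross-entropy of $y$. We train all entries of
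$\Theta=(W^{(1)},\dots,W^{(L)},\bar W)$ at the same rate:
\begin{equation}\label{eq:flow}
  d\Theta/dt=-(N-1)\nabla\loss(\Theta).
\end{equation}
The factor $N-1$ sets the unit of time so that the scalar coordinates below follow
unit-rate gradient flow, as in \citep{emergence}.

\subsection{Coordinates on the Invariant Manifold}

The residual stream is a concatenation of probability vectors in $\mathbb R^N$,
which we call \textbf{slots}. Slot $s=(P,i)$ holds role $i$ after it has been
moved by the layers in $P\subseteq[L]$. Each weight matrix splits accordingly into
$N\times N$ submatrices. In this setting, the IMIR consists of the weights whose
submatrices all lie in $\operatorname{span}\{I,J\}$, where $J$ is the all-ones
matrix. Its \textbf{coordinates} $\theta$ are the coefficients of $I$: the
attention coordinates $\theta^\ell_{ss'}$ of $W^{(\ell)}$ and the readouts $w_s$ of
$\bar W$.

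On clean contexts, the forward pass becomes a computation in the group algebra
$\mathbb R[\F]$. For $\phi\in\mathbb R[\F]$, write $\phi(g)$ for the coefficient of
$g$, and let $\phi^*(g)=\phi(g^{-1})$. Define recursively
\begin{equation}\label{eq:algebra}
  \phi_{(P,i)}=g_i\prod_{\ell\in P}A_\ell,\qquad
  S_\ell=\sum_{s,s'}\theta^\ell_{ss'}\,\phi_{s'}^*\phi_s,\qquad
  A_\ell(g)=\frac{e^{S_\ell(g)}-1}{Z_\ell},\qquad
  z=\sum_sw_s\phi_s .
\end{equation}
Here the product is taken in increasing order of $\ell$, the sum in $S_\ell$ runs
over the slots available before layer $\ell$, and
$Z_\ell=N+\sum_g(e^{S_\ell(g)}-1)$.

\begin{lemma}[Exact Reduction]\label{lem:reduction}
For symmetric data, the flow \eqref{eq:flow} preserves the IMIR, moves each
submatrix along $I-J/N$, and satisfies $d\theta/dt=-\nabla_\theta\loss$. On the
IMIR, and on every clean example, the symbol $gx$ with $g\in\mathcal B$ receives
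probability $p(g)=e^{z(g)}/Z$, where $Z=N+\sum_g(e^{z(g)}-1)$. In particular, for
clean data and $L\ge K$,
\[
  \loss(\theta)=\log Z-z(g^\star).
\]
\end{lemma}

The invariance argument is that of \citep{imir}, and a similar reduction to one
example appears in \citep{ma}. The lemma makes the elimination signal visible.
For bounded coordinates,
\[
  \loss=\log N-z(g^\star)+\frac1N\sum_g\big(e^{z(g)}-1\big)+O(N^{-2}).
\]
The answer term $z(g^\star)$ is $O(N^{-K})$. A single head, however, can lower a
logit $z(g_id)$ by order $1/N$, which lowers the loss by order $N^{-2}$.

\subsection{Emergence Theory}

\begin{assumption}[Data]\label{asm:data}
The data distribution is symmetric and supported on clean contexts.
\end{assumption}

\begin{assumption}[Depth]\label{asm:depth}
We have $K\ge3$ and $L=K$. If $d_1=\dots=d_K$, as in $k$-hop induction, any
$L\ge K$ is allowed, and we put $d_\ell=d_1$ for all $\ell\le L$.
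\end{assumption}

\begin{assumption}[Initialization]\label{asm:init}
Fix $\sigma>0$, and let $\theta^\circ$ be the coordinates of $W^{(\ell)}=\sigma I$,
$\bar W=0$. Training starts on the IMIR with
$\|\theta(0)-\theta^\circ\|_\infty\le N^{-2}$.
\end{assumption}

\begin{theorem}[Learning by Elimination]\label{thm:main}
Fix $m,L,\sigma$ and a path query $g^\star$, and let
Assumptions~\ref{asm:data}--\ref{asm:init} hold. Let
$d\theta/dt=-\nabla_\theta\loss+\xi(t)$, where $\xi$ is any measurable error with
$\|\xi\|_\infty\le N^{-4}$. The flow \eqref{eq:flow} is the case $\xi=0$. There is
$\kappa=\kappa(K,L)>0$ such that, for all sufficiently large $N$, there are times
\[
  t_1=m^{-3/2}N^2\big(\log N-\log\log N+O(1)\big),\qquad t_1<t_2\le t_1+N^{1/30},
\]
for which the probability of the correct answer, on every clean example, satisfies
\[
  p(g^\star)=\frac{1+o(1)}N\quad\text{for all }t\le t_1,\qquad\qquad
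  p(g^\star)\ge1-N^{-\kappa}\quad\text{at }t=t_2 .
\]
\end{theorem}

\begin{proofsketch}
The model first learns that the symbols of the query block are wrong. Since each
head initially favors its own token, this also gives every head a negative readout
of size about $\log N/N$. A head with a negative readout benefits from attending
to neighboring blocks, whose symbols are also wrong. Readouts and lookup weights
then amplify each other at rate $m^{3/2}/N^2$, which determines $t_1$. Next, the
lookup weights blow up. The main estimate shows that the layers remain in step
during this blow-up. The gradient from the answer is a product over $K$ layers, so
it overtakes the elimination signal before any head saturates, and it amplifies
only the lookup $d_\ell$ in layer $\ell$. Finally, the correct logit rises so
quickly that the competing circuits have no time to move. The full proof is in
Appendix~\ref{app:main}.
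\end{proofsketch}

The tolerance $N^{-4}$ does not depend on $K$. This gives bounds on the number of
steps and examples whose exponents do not depend on $K$ either.

\begin{corollary}[Polynomial Steps and Data]\label{cor:finite}
Under the same assumptions:
\begin{enumerate}
\item[(a)] Gradient descent $\Theta\leftarrow\Theta-\eta(N-1)\nabla\loss$ with
$\eta=N^{-5}$ reaches $p(g^\star)\ge1-2N^{-\kappa}$ in $O(N^7\log N)$ steps.
\item[(b)] For prime $N$, unconstrained full-batch gradient descent produces the
same iterates from $N(N-1)$ examples, namely the affine relabelings of one clean
example. For any large $N$, so does SGD with one clean example per step, if
gradients are projected onto the IMIR.
\item[(c)] The trained model gives the correct answer probability at least
$1-3N^{-\kappa}$ on all but an $O(1/N)$ fraction of all examples, clean or not.
\end{enumerate}
\end{corollary}

\section{Understanding the Elimination Signal}
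\label{sec:signal}

\subsection{The Role of Data: Clean \emph{vs.}\ Uniform Contexts}

Elimination works because a nearby symbol is the answer with probability $0$, where
chance would give $1/N$. We now restore this probability to $1/N$ in two ways.

\begin{theorem}[Exponential Plateau]\label{thm:lower}
Fix $B$, and start \eqref{eq:flow} from $\bar W=0$ and any matrices $W^{(\ell)}$
with entries bounded by $B$. Consider either of the following settings.
\begin{enumerate}
\item[(a)] The task is permutation composition, the permutations and $x$ are
independent and uniform, and $L$ is arbitrary.
\item[(b)] The task is any path query, $L\ge K$, Assumption~\ref{asm:data} holds,
and training starts on the IMIR. The label is $gx$ with probability $1/N$ for each
$g\in\mathcal B\setminus\{g^\star\}$, and $g^\star x$ otherwise.
\end{enumerate}
There are constants $c,C>0$ such that, for large $N$ and a start on the IMIR, every
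symbol receives probability at most $C/N$ and
\[
  \loss\ge\log N-CN^{-K}\qquad\text{for all }t\le cN^K .
\]
In (a), this also holds off the IMIR for $t\le cN^{K-1}$. The same bounds hold for
gradient descent with $\eta\le c/N$, where $t$ is $\eta$ times the number of steps.
\end{theorem}

\begin{proofsketch}
In (a), rewiring any one of the $K$ lookups makes the original answer independent
of the context. The advantage of the correct logit is therefore a mixed difference
of order $K$, and with bounded weights each difference costs a factor $1/N$. In
(b), the same bound follows from Lemma~\ref{lem:reduction}. A trajectory that can
lower the loss by only $O(N^{-K})$ needs time $\Omega(N^K)$ to move its coordinates
by a constant. The full proof is in Appendix~\ref{app:lower}.
\end{proofsketch}

\paragraph{Discarding data can replace a curriculum.}
Take permutation composition with $L=K\ge3$ and the initialization $\theta^\circ$.
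On uniform contexts, training needs time $\Omega(N^K)$. If we keep only the clean
contexts, a constant fraction chosen without looking at the labels, it needs time
$O(N^2\log N)$. By Corollary~\ref{cor:finite}(c), the resulting model solves the
original task. This is consistent with the statistical-query bound of
\citep{wang}, which concerns uniform contexts and hidden permutations.

\paragraph{Rare labels can control emergence.}
The distribution in Theorem~\ref{thm:lower}(b) is within $O(1/N)$ in total variation
of the one in Theorem~\ref{thm:main}. Statistics of this size can thus determine the
exponent of the emergence time.

\subsection{The Role of Initialization: Keeping Layers in Step}

A scaled identity is a familiar initialization for attention
\citep{nichani,trockman}, and it contains no information about $g^\star$. It serves
two purposes in our proof. First, it starts the growth. With $\sigma=0$, all
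$A_\ell$ vanish and the attention weights never move. Second, it treats all layers
and lookups alike. The exponentially many path circuits then grow together through
composition of value maps \citep{elhage}, until the answer selects among them. We
do not know whether a random initialization of constant size also succeeds. One
layer could then saturate early and remove the signal on which the others rely.

\section{Conclusion and Future Work}

We showed that a deep Transformer can learn a long reasoning chain from final
answers in time $\Theta(N^2\log N)$, and we identified the property of the data that
makes this possible. Our analysis has limits that suggest three directions.

\paragraph{Growing Depth.}
We fix $K$ and let $N\to\infty$. Our constants, and the required size of $N$, grow
very quickly with $K$, and the width is exponential in depth, as in \citep{imir}. We
also use $K$ layers, although $O(\log K)$ suffice to represent the task
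\citep{sanford}.

\paragraph{Training off the Manifold.}
Theorem~\ref{thm:main} allows perturbations within the IMIR. Unconstrained SGD on
independent minibatches would also require control of the transverse directions.

\paragraph{Language Models.}
We do not treat causal masks, learned value maps, or blocks spread over several
tokens. Chains of facts in text usually involve distinct entities, so it is natural
to test whether language models learn to rule out intermediate entities before they
learn to answer.

\appendix

\section{Details of the Theoretical Results}

\subsection{Conventions}

Constants $c,C$ and those in $O(\cdot)$ may depend on $m,K,L,\sigma$, but not on $N$,
and $\Ot(\cdot)$ also hides a power of $\log N$. We write $|g|$ for the least number of
lookups whose product is $g$. We use the following fact:
\begin{equation}\label{eq:unique}
  \begin{gathered}
  \text{if } g^\star=g_id'_1\cdots d'_n \text{ with } d'_j\in\mathcal D,
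  \text{ then } n\ge K,\\
  \text{and } n=K \text{ forces } i=i^\star \text{ and } d'_j=d_j \text{ for all } j.
  \end{gathered}
\end{equation}
To see this, read such a product as a walk in the graph with two vertices and $m+1$
parallel edges, where edge $0$ is the spanning tree. Two walks give the same element
of $\F$ exactly when they are homotopic. The walk defining $g^\star$ does not
backtrack, so it is the unique shortest walk in its class. We call
$g_0,\dots,g_m$ the \textbf{input sites}. The same argument shows that $g_id$, with
$d\in\mathcal D$, is an input site exactly when $i=\key(d)$.

\subsection{Proof of Lemma~\ref{lem:reduction}}

The model does not depend on the order of the blocks. Hence $\loss$ is unchanged when
all submatrices are conjugated by a relabeling that preserves the data distribution.
The matrices fixed by a 2-transitive group are $\operatorname{span}\{I,J\}$, so the
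gradient at a point of the IMIR lies in the IMIR. Since slots are probability vectors,
adding $J$ to a submatrix shifts all scores, or all logits, by the same constant. Each
submatrix of the gradient is therefore orthogonal to $J$, and it equals
$(N-1)^{-1}(\partial\loss/\partial\theta)(I-J/N)$ for the corresponding coordinate
$\theta$. This proves the first claim.

Now take a clean context. We show by induction that slot $s$ at block $b$ is
$c_s\mathbf 1+\sum_g\phi_s(g)e_{gb}$, with $c_s$ independent of $b$. Induction in
\eqref{eq:algebra} shows that $S_\ell$ and $A_\ell$ are supported on
$|g|\le3^{\ell-1}$, and that all supports lie in $\mathcal B$. On $\mathcal B$, the map
$g\mapsto gb$ is injective.

Up to a constant, the inner product of slot $s$ at $b$ and slot $s'$ at $b'$ is
$\sum_{g:\,gb=b'}(\phi_{s'}^*\phi_s)(g)$. Consequently,
$\mathbf A^{(\ell)}_{bb'}=1/Z_\ell+\sum_{g:\,gb=b'}A_\ell(g)$. The sum of a slot over all
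blocks is a multiple of $\mathbf 1$. The slot written by layer $\ell$ from slot $s$ thus
has the claimed form with $\phi_sA_\ell$. Finally, up to a constant, the logit of $gx$
is $z(g)$ for $g\in\mathcal B$, and all other logits are zero. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The proof has five steps. \emph{First}, we expand the slots while attention is
diffuse. \emph{Second}, we derive equations for all coordinates. \emph{Third}, we solve
them on the plateau. \emph{Fourth}, we show that the layers blow up in step.
\emph{Fifth}, we show that the loss drops. Throughout,
\[
  \kappa=\frac1{4K(K+2)(L+3)} .
\]
We name four families of coordinates:
\begin{align*}
  w_i&=w_{(\emptyset,i)}, &
  \beta_{\ell,d}&=\theta^\ell_{(\emptyset,\qry(d)),(\emptyset,\key(d))}\quad(d\in\mathcal D),\\
  v_{\ell,i}&=-w_{(\{\ell\},i)}, &
  \gamma_P&=w_{(P,i^\star)}\quad(|P|=K).
\end{align*}
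All other coordinates are called \textbf{minor}. The pair $(\ell,d)$ is
\textbf{correct} if $d=d_\ell$. We also put
\begin{gather*}
  \alpha_\ell=\sum_i\theta^\ell_{(\emptyset,i),(\emptyset,i)},\qquad
  V_{\ell,d}=\sum_{i\ne\key(d)}v_{\ell,i},\qquad
  h_P=N^{2-K}\exp\Big(\sum_{\ell\in P}\beta_{\ell,d_\ell}\Big),\\
  u=\max\Big(1,\max_{\ell,d}e^{\beta_{\ell,d}}\Big),\qquad a=u/N,\qquad h=N^2a^K .
\end{gather*}
Thus $a\ge1/N$ measures the largest attention weight.

\subsubsection{Diffuse Attention}

Let $A^0_\ell=N^{-1}\big[(e^{\alpha_\ell}-1)\cdot1+\sum_{d\in\mathcal D}(e^{\beta_{\ell,d}}-1)\,d\big]\in\mathbb R[\F]$.

\begin{lemma}\label{lem:diffuse}
Suppose that the attention coordinates are bounded by $M\in[1,\log^2N]$, that
$\alpha_\ell=O(1)$, and that $a\le N^{-\kappa}$. Let $O_M$ hide a power of $M$. Then
\begin{align}
  \phi_{(\{\ell\},i)}(g)&=(g_iA^0_\ell)(g)+O_M(a^2),\qquad
  \phi_{(P,i)}(g)=O_M(a^2)\quad(|P|\ge2),\label{eq:near}\\
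  \phi_{(P,i)}(g^\star)&=\mathbf 1[|P|=K,\,i=i^\star]\,\big(N^{-2}h_P-N^{-K}\big)
  +O_M\big(a^{K+1}+a^{K-1}/N\big).\label{eq:far}
\end{align}
The first partial derivatives of the remainders satisfy the same bounds.
\end{lemma}

\begin{proof}
We prove by induction on $\ell$ that
\begin{equation}\label{eq:kernel}
  A_\ell(g)=A^0_\ell(g)+O_M(a^2)\quad(|g|\le1),\qquad
  A_\ell(g)=O_M\big(a^{|g|-1}/N\big)\quad(|g|\ge2).
\end{equation}
These bounds imply $A_\ell(g)=O_M(a^{\max(1,|g|)})$. The slots with $P=\emptyset$
contribute $\alpha_\ell+\sum_d\beta_{\ell,d}\,d$ to $S_\ell$. Every other term of $S_\ell$
contains one factor $g_j^{-1}g_i$ and at least one factor $A_{\ell'}$ or $A^*_{\ell'}$ with
$\ell'<\ell$. By the triangle inequality for $|\cdot|$, its coefficient at $g$ is
$O_M(a^{\max(1,|g|-1)})=o(1)$. Hence $Z_\ell=N(1+O(a))$, and exponentiating gives
\eqref{eq:kernel}. This implies \eqref{eq:near}.

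The coefficient $\phi_{(P,i)}(g^\star)$ is a sum of $O(1)$ products
$\prod_{\ell\in P}A_\ell(f_\ell)$ with $g_i\prod_\ell f_\ell=g^\star$. By
\eqref{eq:unique}, $\sum_\ell|f_\ell|\ge K$. If some $|f_\ell|\ge2$, the product is
$O_M(a^{K-1}/N)$. Otherwise $|P|\ge K$ and the product is $O_M(a^{|P|})$. If moreover
$|P|=K$, then $i=i^\star$ and $f_\ell=d_\ell$, and the product is
$N^{-K}\prod_{\ell\in P}(e^{\beta_{\ell,d_\ell}}-1)+O_M(a^{K+1})$. Expanding it gives
\eqref{eq:far}.

All these estimates remain true when each coordinate is moved by a complex number of
modulus at most $1$, because this multiplies $|e^{\beta_{\ell,d}}|$ by at most $e$ and
keeps $Z_\ell=N(1+O(a))$. Cauchy's inequality then bounds the derivatives.
\end{proof}

\subsubsection{Equations of Motion}

Let $\mathcal R$ be the region where all coordinates are at most $\log^2N$ in absolute
value, $w_i\le1$, the minor coordinates are within $1$ of $\theta^\circ$, and
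$a\le N^{-\kappa}$. Let $\delta$ be the largest distance from $\theta^\circ$ among the
coordinates other than the $w_i$, and put
\[
  \varepsilon=\min(1,\delta+1/N),\qquad \lambda_i=Np(g_i),\qquad
  \lambda=\max_i\lambda_i,\qquad \sigma'=e^{(m+1)\sigma}-1 .
\]
A dot denotes the derivative with respect to $\tau=t/N^2$.

\begin{lemma}\label{lem:ode}
Let $E=\varepsilon(ua+u\lambda+ha)$. In $\mathcal R$, each minor coordinate has
$\tau$-derivative $\Ot(E)$, and
\begin{align}
  \dot v_{\ell,i}&=\sum_{d:\,\key(d)\ne i}(e^{\beta_{\ell,d}}-1)+\sigma'\lambda_i+\Ot(E),\label{eq:v}\\
  \dot\beta_{\ell,d}&=V_{\ell,d}\,e^{\beta_{\ell,d}}
    +\mathbf 1[d=d_\ell]\sum_{P\ni\ell}\gamma_Ph_P+\Ot(E),\label{eq:beta}\\
  \dot\gamma_P&=h_P-N^{2-K}+\Ot(E).\label{eq:gamma}
\end{align}
If the trajectory stays in $\mathcal R$ up to $\tau\le2\log N$, and $\hat a$ is the
largest value of $a$ so far, then
\begin{equation}\label{eq:lambda}
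  \text{both } e^{w_i} \text{ and } \lambda_i \text{ equal }
  \big(1+\Ot(\hat a)\big)/(1+N\tau).
\end{equation}
\end{lemma}

\begin{proof}
We have $-\nabla\loss=\nabla z(g^\star)-\sum_gp(g)\nabla z(g)$. By
Lemma~\ref{lem:diffuse}, $z(g_i)=w_i+\Ot(a)$ and $z(g)=\Ot(a)$ elsewhere. So $Z=N+O(1)$,
and $Np(g)=1+\Ot(a)$ away from the input sites.

Two observations supply the factor $\varepsilon$. First, all readouts other than the
$w_i$ are $\Ot(\varepsilon)$, and
\[
  e^{\beta_{\ell,d}}-1=O(\varepsilon u),\qquad
  e^{\alpha_\ell}-1=\sigma'+O(\varepsilon),\qquad a=O(\varepsilon).
\]
Second, away from the input sites, the remainders in \eqref{eq:near} and \eqref{eq:far}
gain a factor $\varepsilon$. Indeed, at $\theta^\circ$ each $A_\ell$ is a multiple of $1$,
by induction, so these remainders vanish there. If $\varepsilon<1$, then $a\le e/N$ along
the segment from $\theta^\circ$ to $\theta$, and the mean value theorem applies.

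Now multiply the gradient by $N^2$. In any partial derivative, the remainders contribute
$\Ot(\varepsilon Na^2)$ through $p(g)$ away from the input sites, $\Ot(\lambda Na^2)$
through the input sites, and $\Ot(\varepsilon ha+\varepsilon Na^{K-1})$ through
$\nabla z(g^\star)$. Here we use the first observation for attention coordinates and the
second for readouts. Since $Na^2=ua$, $a=O(\varepsilon)$ and $K\ge3$, all three are
$\Ot(E)$. The error $\xi$ contributes at most $N^{-2}\le\varepsilon ua$.

The main term of \eqref{eq:far} gives the terms with $h_P$ and $N^{2-K}$. The main term
$g_iA^0_\ell$ of \eqref{eq:near} has coefficient $(e^{\alpha_\ell}-1)/N$ at $g_i$ and
$(e^{\beta_{\ell,d}}-1)/N$ at $g_id$. Its input sites contribute $\sigma'\lambda_i$ to
\eqref{eq:v}, and otherwise only $\Ot(\varepsilon u\lambda)$. Its other sites, where
$i\ne\key(d)$, give the first terms of \eqref{eq:v} and \eqref{eq:beta} with error
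$\Ot(\varepsilon ua)$.

Finally, $dw_i/dt=-p(g_i)+O(N^{-4})$ gives
$\frac d{dt}e^{-w_i}=(1+\Ot(a))/N+O(N^{-4})e^{-w_i}$. Integrating proves
\eqref{eq:lambda}.
\end{proof}

By \eqref{eq:lambda}, the $w_i$ never cause an exit from $\mathcal R$ for
$\tau\le2\log N$.

\subsubsection{The Plateau}

\begin{lemma}\label{lem:plateau}
Let $\mu=m^{3/2}$. There are $\tau_0=\mu^{-1}(\log N-\log\log N)+O(1)$ and a constant
$c_0>0$ such that, on $[0,\tau_0]$, the trajectory stays in $\mathcal R$ with $u=O(1)$. At
$\tau_0$, all $\beta_{\ell,d}$ are within $\Ot(1/N)$ of a common value in $[c_0,1]$, and
the same holds for the $v_{\ell,i}$. The $\gamma_P$ and the minor coordinates are within
$\Ot(1/N)$ of $\theta^\circ$.
\end{lemma}

\begin{proof}
Let $f(\tau)=\sigma'/(1+N\tau)$, and consider the reference system
\[
  \dot{\bar\beta}=m\bar ve^{\bar\beta},\qquad
  \dot{\bar v}=m^2(e^{\bar\beta}-1)+f,\qquad \bar\beta(0)=\bar v(0)=0 .
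\]
Both variables are nondecreasing. Let $X=\sqrt m\,\bar\beta+\bar v$, and let $\tau_0$ be
the time when $X=1$. Until then, $\mu X+f\le\dot X\le\mu X+CX^2+f$. The first inequality
gives $\int_0^{\tau_0}X\le1$. Hence $X$ is within a constant factor of
$e^{\mu\tau}\int_0^\tau e^{-\mu s}f(s)\,ds$, which is of order $e^{\mu\tau}\log N/N$ for
$\tau\ge1$. This gives the formula for $\tau_0$, and it shows that
\begin{equation}\label{eq:X}
  ce^{\mu\tau}/N\le X+1/N\le\Ot(e^{\mu\tau}/N)\qquad(0\le\tau\le\tau_0).
\end{equation}
Also $X(\tau_0-1)\ge c$. Since $\dot{\bar\beta}\ge\bar v$ and $\dot{\bar v}\ge\bar\beta$, both
variables are at least some $c_0>0$ at $\tau_0$.

Let $Y$ be the sum of $\sqrt m\max|\beta_{\ell,d}-\bar\beta|$, of $\max|v_{\ell,i}-\bar v|$,
and of the largest distance from $\theta^\circ$ among the $\gamma_P$ and the minor
coordinates. Then $Y(0)=O(N^{-2})$. As long as $Y\le(X+1/N)/2$, the trajectory is in
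$\mathcal R$, with $u=O(1)$ and $\varepsilon=O(X+1/N)$. The terms $\gamma_Ph_P$ and
$h_P-N^{2-K}$ are then $O(\varepsilon/N)$, and $\sigma'\lambda_i=f(1+\Ot(1/N))$. The sum in
\eqref{eq:v} has $m^2$ terms and $V_{\ell,d}$ has $m$ terms. So, almost everywhere,
\[
  \dot Y\le\big(\mu+C(X+1/N)\big)Y+\Ot\big((X+1/N)(f+1/N)\big).
\]
We have $\int_0^{\tau_0}(f+1/N)=\Ot(1/N)$. Gr\"onwall's inequality and \eqref{eq:X} give
$Y=\Ot(e^{\mu\tau}/N^2)$. By \eqref{eq:X} again, this is $o(X+1/N)$, so the condition on
$Y$ persists up to $\tau_0$. There $Y=\Ot(1/N)$.
\end{proof}

\subsubsection{Synchronized Blow-Up}

Put $\iota=N^{-1/(2K)}$.

\begin{lemma}\label{lem:blowup}
There is $\tau_1=\tau_0+O(1)$ such that the trajectory stays in $\mathcal R$ up to
$\tau_1$. At $\tau_1$, all $v_{\ell,i}$ are positive, $e^{\beta_{\ell,d}}\le2N\iota$
whenever $d\ne d_\ell$, and $z(g^\star)\ge cN^{-K\kappa}$.
\end{lemma}

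\begin{proof}
Give the pair $j=(\ell,d)$ rank $2$ if it is correct, rank $1$ if it is not correct but
$\key(d)=\key(d_\ell)$, and rank $0$ otherwise. Define $D=D_\beta+D_V+D_\gamma$ by
\[
  D_\beta=\max_{\rank j\le\rank j'}(\beta_j-\beta_{j'}),\qquad
  D_V=\max_{\rank j\le\rank j'}(V_j-V_{j'}),\qquad
  D_\gamma=\max_{P,Q}(\gamma_P-\gamma_Q).
\]
The pairs $j,j'$ may lie in different layers. All three terms are nonnegative, and
$D(\tau_0)=\Ot(1/N)$. Write $\beta=\beta_{1,d_1}$, $V=V_{1,d_1}$,
$I_u=\int_{\tau_0}^\tau u$ and $I_h=\int_{\tau_0}^\tau h$. Let $[\tau_0,\tau_1]$ be the
maximal interval on which $\theta\in\mathcal R$ and
\begin{equation}\label{eq:boot}
  e^\beta\le\tfrac12N^{1-\kappa},\qquad D\le N^{-\kappa/2},\qquad
  I_u+I_h\le\log N,\qquad \beta_{\ell,d},\,v_{\ell,i}\ge c_0/2 .
\end{equation}
As $u\ge1$, we have $\tau_1\le2\log N$. We show that only the first condition can end
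this interval. All $o(1)$ terms below are uniform on it.

\emph{Growth.} By \eqref{eq:boot}, $u=(1+o(1))e^\beta$ and $h_P=(1+o(1))h$. Also
$\lambda=O(1/N)$ by \eqref{eq:lambda}. So $E$, $\sigma'\lambda_i$ and $N^{2-K}$ are all
$O(a(u+h))$. We treat them as errors, and their integrals are $\Ot(N^{-\kappa})$.
Equations \eqref{eq:v} and \eqref{eq:gamma} give
\begin{align}
  \dot V_{\ell,d}&=(m-1)\sum_{d'}(e^{\beta_{\ell,d'}}-1)
    +\sum_{d':\,\key(d')=\key(d)}(e^{\beta_{\ell,d'}}-1)+\Ot(a(u+h)),\label{eq:V}\\
  \gamma_P&=(1+o(1))I_h+\Ot(N^{-\kappa}).\label{eq:gammaI}
\end{align}
The minor coordinates move by $o(1)$. Each $v_{\ell,i}$ is nondecreasing up to a total
error $o(1)$, and so is each $\beta_{\ell,d}$, by \eqref{eq:beta} and \eqref{eq:gammaI}.
Since $e^\beta-1\ge cu$, we get $V\ge c(1+I_u)$. Moreover, all $v_{\ell,i}$ are
$O(1+I_u)$.

Let $n=\binom{L-1}{K-1}$ and $\omega=Vu+nI_hh$, so that $\omega\ge0$. Integrating
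\eqref{eq:beta} gives
\begin{equation}\label{eq:clock}
  \beta(\tau)-\beta(s)=(1+o(1))\int_s^\tau\omega+o(1)\qquad(\tau_0\le s\le\tau\le\tau_1).
\end{equation}
Hence $\beta\ge c(I_u^2+I_h^2)$. As $\beta\le\log N$, it follows that
$I_u+I_h=O(\sqrt{\log N})$. Also $\dot I_u\ge e^\beta\ge e^{cI_u^2}$, so
$\tau_1-\tau_0\le\int_0^\infty e^{-cr^2}dr=O(1)$. This keeps the trajectory strictly inside
$\mathcal R$ and the last two conditions of \eqref{eq:boot} strict. Finally,
\eqref{eq:clock} gives $a(s)\le2a(\tau)$ for $s\le\tau$. Integrating \eqref{eq:gamma} again
therefore gives $\gamma_P\ge-\Ot(a)$ at each time.

\emph{Synchronization.} We claim that, almost everywhere,
\begin{equation}\label{eq:sync}
  \dot D\le\big[(1+o(1))\,\omega+C(u+h)\big]D+\Ot(a(u+h)).
\end{equation}
For $D_\gamma$, use $|h_P-h_Q|\le ChD$.

For $D_V$, compare \eqref{eq:V} for $j$ and $j'$ with $\rank j\le\rank j'$. Every layer has
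the same number of pairs of each rank, so the first sums can be matched rank by rank. The
second sum consists either of $m$ pairs of rank $0$, or of one pair of rank $2$ and $m-1$
of rank $1$. The terms for $j$ can thus be matched with terms for $j'$ of at least the
same rank. Each matched difference is at most $CuD$.

For $D_\beta$, take $j,j'$ attaining the maximum. Since $0<V_{j'}\le V+D$,
\[
  V_je^{\beta_j}-V_{j'}e^{\beta_{j'}}
  \le V_{j'}e^{\beta_{j'}}(e^{D_\beta}-1)+uD_V\le(1+o(1))VuD+uD .
\]
It remains to compare the sums over $P$ in \eqref{eq:beta}. If neither pair is correct,
they are absent. If only $j'$ is correct, their difference is at most $\Ot(ah)$, because
$\gamma_P\ge-\Ot(a)$. If both are correct, in layers $\ell\ne\ell'$, the sets containing
both layers cancel. The remaining sets form at most $n$ pairs $P=Q\cup\{\ell\}$,
$P'=Q\cup\{\ell'\}$, with $h_P=e^{D_\beta}h_{P'}$. By \eqref{eq:gammaI},
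\[
  \gamma_Ph_P-\gamma_{P'}h_{P'}\le|\gamma_{P'}|h_{P'}(e^{D_\beta}-1)+D_\gamma h_P
  \le(1+o(1))I_hhD+ChD .
\]
Adding these bounds proves \eqref{eq:sync}.

By \eqref{eq:clock} and $I_u+I_h=O(\sqrt{\log N})$, the exponential of the integral over
$[s,\tau]$ of the bracket in \eqref{eq:sync} is at most $N^{o(1)}a(\tau)/a(s)$.
Gr\"onwall's inequality gives
\[
  D(\tau)\le N^{o(1)}a(\tau)\Big(\frac{D(\tau_0)}{a(\tau_0)}+I_u+I_h\Big)
  \le N^{-\kappa+o(1)} .
\]
The second condition of \eqref{eq:boot} is thus also strict. Therefore
$e^{\beta(\tau_1)}=N^{1-\kappa}/2$.

\emph{Selection.} Let $\tau'$ be the first time when $e^\beta=N\iota$. On $[\tau',\tau_1]$
we have $h\ge cN^2\iota^K=cN^{3/2}$, so $\tau_1-\tau'=\Ot(N^{-3/2})$. Since $u\le N$, the
first term of \eqref{eq:beta} has integral $o(1)$ over this interval, for every pair. A
pair $j$ that is not correct therefore satisfies
\[
  \beta_j(\tau_1)\le\beta_j(\tau')+o(1)\le\log(N\iota)+o(1).
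\]
Meanwhile, $\beta$ gains a constant multiple of $\log N$. By \eqref{eq:clock}, this gain
comes from $\int nI_hh$, so $I_h(\tau_1)\to\infty$ and all $\gamma_P\ge1$. Now
\eqref{eq:far} gives $z(g^\star)\ge ca^K-\Ot(a^{K+1}+a^{K-1}/N)\ge cN^{-K\kappa}$.
\end{proof}

Put $t_1=N^2\tau_1$. In $\mathcal R$ we have $Np(g^\star)=1+\Ot(a)$, which proves the claim
of Theorem~\ref{thm:main} for $t\le t_1$.

\subsubsection{The Drop in the Loss}

We return to the time $t$, and a prime now denotes $d/dt$. Put $T=N^{(2K+2)\kappa}$ and
$R=N^{(K+2)\kappa}$. Our choice of $\kappa$ gives
\begin{equation}\label{eq:exponents}
  T\le N^{1/30},\qquad TR^L\iota\le N^{-1/(4K)},\qquad TR^{2L}/N\le N^{-5/6}.
\end{equation}
Let $\site(P,i)=g_i\prod_{\ell\in P}d_\ell$, in increasing order of $\ell$. Call
$\theta^\ell_{ss'}$ \textbf{active} if $\site(s')^{-1}\site(s)=d_\ell$, and call $w_s$
active if $\site(s)=g^\star$. All other coordinates are \textbf{passive}. The correct
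$\beta_{\ell,d}$ and the $\gamma_P$ are active. Hence, at $t_1$, every passive readout is
at most $1$, and every passive attention coordinate other than the $\beta_{\ell,d}$ is
$O(1)$.

Consider the maximal initial part of $[t_1,t_1+T]$ on which $\|\theta\|_\infty\le R$ and
each passive coordinate is within $1$ of its value at $t_1$.

\paragraph{Competing circuits stay small.}
We show by induction on $\ell$ that $e^{S_\ell(g)}\le CN\iota$ for $g\ne d_\ell$. Since
$Z_\ell\ge N/2$, this bound implies $A_\ell(g)=O(\iota)$ for $g\ne d_\ell$, while
$-2/N\le A_\ell(d_\ell)\le1$ always holds. The slots built from the layers already treated
therefore satisfy
\begin{equation}\label{eq:pure}
  \phi_s(g)=O(\iota)\quad(g\ne\site(s)),\qquad -C\iota\le\phi_s(\site(s))\le C .
\end{equation}
For $g\ne d_\ell$, the active coordinates thus contribute $O(R\iota)=o(1)$ to $S_\ell(g)$.
The passive ones contribute $O(1)$, plus $\beta_{\ell,g}$ if $g\in\mathcal D$.
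Lemma~\ref{lem:blowup} completes the induction. Since passive readouts are at most $2$,
\eqref{eq:pure} also gives $z(g)\le C$, and so $p(g)=O(1/N)$, for all $g\ne g^\star$.

\paragraph{Passive coordinates barely move.}
The derivative
\[
  \frac{\partial A_\ell(g)}{\partial S_\ell(\tilde g)}
  =\frac{e^{S_\ell(\tilde g)}}{Z_\ell}\big(\mathbf 1[g=\tilde g]-A_\ell(g)\big)
\]
is always $O(1)$, and it is $O(\iota)$ if $\tilde g\ne d_\ell$. In the chain rule, each
later layer and the readout cost a factor $O(R)$. So $\nabla z(g)=O(R^L)$ for all $g$. For
a passive $\theta^\ell_{ss'}$, \eqref{eq:pure} gives
$\partial S_\ell(d_\ell)/\partial\theta^\ell_{ss'}=O(\iota)$, and hence
$\partial\loss/\partial\theta^\ell_{ss'}=O(R^L\iota)$. For a passive $w_s$,
\[
  \partial\loss/\partial w_s=\sum_gp(g)\phi_s(g)-\phi_s(g^\star)=O(\iota).
\]
By \eqref{eq:exponents}, passive coordinates move by $o(1)$.

Next, $\loss'\le(\|\xi\|^2-\|\theta'\|^2)/2$, while $\loss\ge0$ and
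$\loss(t_1)=\log N+o(1)$. So $\int\|\theta'\|^2\le3\log N$, and by Cauchy--Schwarz,
$\theta$ moves by at most $\sqrt{3T\log N}=o(R)$. Both conditions therefore hold on all of
$[t_1,t_1+T]$.

\paragraph{The correct logit grows.}
We use monotonicity of a normalized margin, an idea from the theory of homogeneous
networks \citep{lyu}. Let $\zeta=z(g^\star)$ and $q=1-p(g^\star)$. Let $w$ be the vector of
all readouts, and put $\rho=\zeta/\|w\|$. The coordinate $w_0$ is passive, so
$\|w\|\ge1$ by \eqref{eq:lambda}. The bounds above give
$\theta'=q\nabla\zeta+O(R^L/N)$. As $\zeta$ is linear in $w$ with bounded coefficients, we
have $\langle w,\nabla_w\zeta\rangle=\zeta$ and $|\rho|\le\|\nabla_w\zeta\|\le C$. It
follows that
\[
  \zeta'\ge q\rho^2-O(R^{2L}/N),\qquad \|w\|'=q\rho+O(R^L/N),\qquad
  \rho'=\frac{\zeta'-\rho\|w\|'}{\|w\|}\ge-O(R^{2L}/N).
\]
By Lemma~\ref{lem:blowup} and \eqref{eq:exponents}, $\rho\ge cN^{-K\kappa}/\log^2N$
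throughout. Suppose that $q>N^{-\kappa}$ on all of $[t_1,t_1+T]$. Then
\[
  \zeta(t_1+T)\ge cTN^{-(2K+1)\kappa}/\log^4N-o(1)=cN^\kappa/\log^4N-o(1).
\]
This contradicts $q\le CNe^{-\zeta}$. Hence $q\le N^{-\kappa}$ at some $t_2\le t_1+T$,
which proves Theorem~\ref{thm:main}. \qed

\medskip
The proof also shows that $\|\theta\|_\infty\le R$ on $[0,t_2]$.

\subsection{Proof of Corollary~\ref{cor:finite}}

\paragraph{Part (a).}
Each $A_\ell(g)$ is a difference of two softmax probabilities, so it has bounded first and
second derivatives in $S_\ell$. For $\|\theta\|_\infty\le2R$, the chain rule therefore gives
$\nabla\loss=O(R^L)$ and $\nabla^2\loss=O(R^{2L})$. In this region, the linear interpolation
of the iterates solves $d\theta/dt=-\nabla\loss+\xi$ with $\xi=O(\eta R^{3L})=o(N^{-4})$,
because $R^{3L}\le N^{1/4}$. If it ever leaves the region, continue it with $\xi=0$.
Theorem~\ref{thm:main} applies to this path and shows that it does not leave before $t_2$.
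At the last iterate before $t_2$, the loss differs from its value at $t_2$ by
$O(\eta R^{2L})$.

\paragraph{Part (b).}
The affine group of a prime field is 2-transitive and has $N(N-1)$ elements. The uniform
distribution on the stated examples thus satisfies Assumption~\ref{asm:data}, and
Lemma~\ref{lem:reduction} gives the same gradient. The projected gradient of one clean
example is the gradient of its loss restricted to the IMIR. By Lemma~\ref{lem:reduction},
this restriction is $\loss$.

\paragraph{Part (c).}
Drop the multiples of $J$, which do not affect predictions. For an arbitrary context,
measure distances in the graph with edges $\{b,\pi_i(b)\}$. Call $b$ \emph{$\ell$-good} if
no symbol within distance $3^{\ell+1}$ of $b$ is fixed by a nontrivial reduced word of
length at most $2\cdot3^L$. We claim that, after layer $\ell$:
\begin{enumerate}
\item[(i)] every slot at any $b$ has entries $O(1/N)$ on the symbols farther than
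$3^\ell$ from $b$;
\item[(ii)] if $b$ is $\ell$-good, slot $s$ at $b$ equals $\sum_g\phi_s(g)e_{gb}$ up to
$O(R^\ell/N)$ in each entry.
\end{enumerate}
Both hold for $\ell=0$. In layer $\ell$, call $b'$ near to $b$ if their distance is at most
$2\cdot3^{\ell-1}$. There are $O(1)$ such blocks. Since slots are probability vectors, (i)
shows that all other blocks have score $O(R/N)$, and hence attention $O(1/N)$. By (i), the
entries of a slot at a fixed symbol also sum to $O(1)$ over all blocks. So the blocks that
are not near contribute $O(1/N)$ to each new entry. Applying (i) to the near blocks now
gives (i) for layer $\ell$.

If $b$ is $\ell$-good, its near blocks are $(\ell-1)$-good. By (i) and (ii), a near block
$gb$ has score $S_\ell(g)+O(R^\ell/N)$. Every attention weight from $b$ is then within a
factor $1+O(R^\ell/N)$ of its value on a clean context, which gives (ii).

If $x$ is $L$-good, the correct answer thus has probability
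$(1+O(R^{L+1}/N))\,p(g^\star)\ge1-3N^{-\kappa}$. It remains to see that $x$ is $L$-good with
probability $1-O(1/N)$ in a uniform context. Reveal the walk of a nontrivial reduced word
from $x$ one step at a time. It can return to $x$ only if a newly revealed value hits an
earlier symbol, which has probability $O(1/N)$. A union bound over $O(1)$ words finishes
the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Constants may now also depend on $B$. We first show that
\begin{equation}\label{eq:flat}
  \loss\ge\log N-CN^{-K}
\end{equation}
whenever all entries of $\Theta$ are at most $B+2$ in absolute value, with $\Theta$ on the
IMIR in setting (b). We then convert this into a bound on time.

\paragraph{Setting (b).}
By Jensen's inequality, $\log Z\ge\log N+N^{-1}\sum_gz(g)$. The expected logit of the label
is $N^{-1}\sum_gz(g)+(1-|\mathcal B|/N)z(g^\star)$. So $\loss\ge\log N-|z(g^\star)|$.
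Lemma~\ref{lem:diffuse}, with $M=O(1)$ and $a=O(1/N)$, gives $z(g^\star)=O(N^{-K})$.

\paragraph{Setting (a): each block has little influence.}
Hahn \citep{hahn} showed that one token has influence $O(1/N)$ under bounded soft
attention. We need a version of higher order. Given a context, add $O(1)$ extra blocks.
Give each block a multiplicity $\nu_b$, equal to $1$ for the original blocks and $0$ for
the extra ones. Multiply the exponentiated score of key $b$ by $\nu_b$ in every softmax.
For a fixed query block, each logit is then a holomorphic function of any $O(1)$ of the
multiplicities, and it is bounded by $C$ when they move by at most $c_1N$, for a small
constant $c_1$.

This follows by induction on the layers. At the starting point, slots are probability
vectors, so scores are $O(1)$ and normalizers are at least $cN$. If the slots entering a
layer move by $O(c_1)$ in $\ell_1$, then its scores move by $O(c_1)$, its normalizers by
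$O(c_1N)$, and its output slots by $O(c_1)$ in $\ell_1$. By Cauchy's inequality, each Taylor
coefficient of degree $r$ of a logit is at most $C(c_1N)^{-r}$.

\paragraph{Setting (a): rewiring the chain.}
Let $x_0=x$ and $x_j=\pi_j(x_{j-1})$, so that $y=x_{K+1}$. Draw $b_2,\dots,b_{K+1}$
independently and uniformly from $[N]$. For $Q\subseteq\{2,\dots,K+1\}$, obtain $\pi^Q$ from
$\pi$ by exchanging the values $\pi_j(x_{j-1})$ and $\pi_j(b_j)$ for each $j\in Q$. Let
$\Lambda^Q$ be the logit of the original answer $y$ on the input $(\pi^Q,x)$. Let
$\bar\Lambda$ be the expectation, over a uniform input, of the average of all $N$ logits.

For fixed $x$ and $(b_j)$, the map $\pi\mapsto\pi^Q$ is a bijection, since it can be undone
in increasing order of $j$. So $\pi^Q$, $x$ and the $b_j$ are independent and uniform. If
$Q\ne\emptyset$ and $j=\max Q$, then $y=\pi^Q_{K+1}\cdots\pi^Q_j(b_j)$, which is uniform given
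$(\pi^Q,x)$. Thus $\E\Lambda^Q=\bar\Lambda$ for $Q\ne\emptyset$, and
\[
  \E\Lambda^\emptyset-\bar\Lambda=\E\sum_Q(-1)^{|Q|}\Lambda^Q .
\]
Exchange $j$ changes only the blocks $x_{j-1}$ and $b_j$. Link two exchanges if they share
a block, and let $r$ be the number of connected groups that avoid the query block $x$. Fix
the choices in the group that meets $x$, if there is one. The choices in each other group
change the multiplicities of its own $O(1)$ old and new blocks by at most $1$. The
alternating sum cancels every Taylor monomial that omits one of these $r$ groups, so it is
$O(N^{-r})$.

The $2K+1$ symbols $x_0,\dots,x_K,b_2,\dots,b_{K+1}$ are independent and uniform. They take
exactly $2K+1-i$ distinct values with probability $O(N^{-i})$, and in that case $r\ge K-i$.
Hence $\E\Lambda^\emptyset-\bar\Lambda=O(N^{-K})$. Jensen's inequality gives
$\loss\ge\log N+\bar\Lambda-\E\Lambda^\emptyset$, which proves \eqref{eq:flat}.

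\paragraph{From a flat loss to a long plateau.}
Since $\bar W(0)=0$, the initial loss is $\log N$. Until some entry has moved by $1$,
Cauchy--Schwarz and \eqref{eq:flat} give
\[
  \|\Theta(t)-\Theta(0)\|_F^2\le t\int_0^t\Big\|\frac{d\Theta}{ds}\Big\|_F^2ds
  =t(N-1)\big(\loss(0)-\loss(t)\big)\le Ct(N-1)N^{-K}.
\]
So no entry moves by $1$ before time $cN^{K-1}$. On the IMIR, Lemma~\ref{lem:reduction}
shows that the left side equals $(N-1)\|\theta(t)-\theta(0)\|^2$, and that each entry moves
by at most $\|\theta(t)-\theta(0)\|$. This gives time $cN^K$. While the entries are bounded,
so are the logits, and every symbol has probability at most $C/N$.

For gradient descent, note that softmax has bounded first and second derivatives as a map
from $\ell_\infty$ to $\ell_1$. When the entries of $\Theta$ are bounded, the gradient and
Hessian of $\loss$ are therefore $O(1)$ with respect to the maximum norm, and hence the
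Frobenius norm. For $\eta\le c/N$, each step has length at most $1$ and lowers the loss by
at least its squared length divided by $2\eta(N-1)$. The displayed bound then holds with an
extra factor $2$. \qed

\end{document}
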